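# On the Regularity Needed by Recursive Algorithms with Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ljung's differential equation method admits dependent observations in the Robbins–Monro scheme, at the price of a Lipschitz condition that independent observations do not need. We determine this price for gains $\gamma_n=(n+1)^{-a}$, $0<a\le1$, and observations that are not influenced by the estimates. In finite dimension, with bounded noise and strong mixing coefficients satisfying $\sum k^{1/a-2}\alpha(k)<\infty$, the Lipschitz constants may grow as $o(1/\gamma_n)$. Conversely, for *every* stationary strongly mixing sequence that is not independent, every nondecreasing bound that is not $o(1/\gamma_n)$ admits a counterexample. The mixing condition cannot be weakened. It is the same in all finite dimensions, although no mixing rate suffices in Hilbert space. The same threshold appears in the Kiefer–Wolfowitz procedure with common random numbers and Lipschitz sample functions.

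AMS Classification: 62L20, 60F15.

Keywords: Recursive stochastic algorithms, strong mixing, lower bounds.

## 1. Introduction

With independent observations, the noise in the Robbins–Monro scheme may depend on the current estimate in any measurable way, since it remains a martingale difference (Blum (1954)). Ljung (1975) removed the independence by comparing the algorithm with an ordinary differential equation (ODE). In his Section 4 he points out the cost: the correction must be Lipschitz in the estimate, with constants whose running averages converge. We ask how much of this regularity is really needed.

Later work has relaxed the condition in two directions. Fort, Moulines, Schreck and Vihola (2016) allow discontinuous corrections, provided the mean oscillation over a ball of radius $\delta$ is bounded by a power of $\delta$. Andrieu and Vihola (2014) let the constants grow with time, subject to summability conditions on the solutions of a Poisson equation. Both papers concern Markov observations, and verify their conditions under geometric ergodicity. Results under weak ergodic assumptions, such as Kushner and Yin (2003, Chapter 6) and Liu, Chen and Zhang (2025), use continuity that is uniform in time.

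We show that for strongly mixing observations it is enough to control the mean oscillation over the length of one step. We also show that no stationary mixing sequence tolerates rougher noise, unless it is independent. The permitted roughness therefore does not improve as the dependence weakens.

## 2. The Algorithms and the Conditions

Consider
$$x_{n+1}=x_n+\gamma_nQ_n(x_n,e_n),\qquad \gamma_n=(n+1)^{-a},\quad 0<a\le1, \tag{1}$$
in $\mathbb R^m$ with the maximum norm. The $Q_n$ are deterministic measurable functions and $\{e_n\}$ is a given random sequence. Let $f$ be locally Lipschitz, and call $v_n(x)=Q_n(x,e_n)-f(x)$ the noise. All σ-algebras are completed, so the suprema below are measurable.

We say that (1) *obeys its ODE* if the following holds with probability one: whenever $x^*$ is an asymptotically stable point of $\dot x=f(x)$, and $x_n$ visits a compact subset of its domain of attraction infinitely often, $x_n\to x^*$. This is the conclusion of Ljung's Theorem 1.

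The mixing coefficient of two σ-algebras is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A$ in the first and $B$ in the second. Let $\alpha(k)$ be the supremum over $n$ of this coefficient for $\sigma(e_l:l\le n)$ and $\sigma(e_l:l\ge n+k)$. The sequence is strongly mixing if $\alpha(k)\to0$.

Divide time into windows $\mathcal T_i=[n_i,n_i+T_i)$, where $n_1=1$, $T_i=\lceil1/\gamma_{n_i}\rceil$ and $n_{i+1}=n_i+T_i$. Then
$$\frac1{2T_i}\le\gamma_n\le\frac2{T_i},\qquad n\in\mathcal T_i. \tag{2}$$

We use three conditions. The first two are required for every cube $K=[-r,r]^m$.

**(i) Noise condition.** We have $\sup_{x\in K}|Ev_n(x)|\to0$. The variables $F_n=\sup_{x\in K}|v_n(x)|$ are uniformly integrable, and with probability one
$$\lim_{H\to\infty}\limsup_{i\to\infty}\frac1{T_i}\sum_{n\in\mathcal T_i}F_n1\{F_n>H\}=0. \tag{3}$$

**(ii) Regularity condition.**
$$\sup_{x\in K}E\sup_{|y-x|\le\gamma_n}|v_n(y)-v_n(x)|\to0.$$

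**(iii) Mixing condition.** $\sum_k k^{1/a-2}\alpha(k)<\infty$.

The requirements on $F_n$ hold if the noise is bounded on cubes. For $a=1$ they also hold, by the ergodic theorem, if $\{e_n\}$ is stationary and $F_n\le F(e_n)$ with $F(e_1)$ integrable. Condition (ii) holds if on each cube $Q_n(\cdot,e_n)$ has a Lipschitz constant $w_n$ with $\gamma_nEw_n\to0$.

## 3. Main Results

**Theorem 1.** *Under (i), (ii) and (iii), algorithm (1) obeys its ODE.*

The lower bounds use $f(x)=-x$ and bounded noise. The estimates are then bounded, and obeying the ODE means that $x_n\to0$ with probability one.

**Theorem 2.** *Let $\{e_n\}$ be stationary, strongly mixing and not independent. Let $L_n>0$ be nondecreasing with $\limsup\gamma_nL_n>0$, and fix $x_1\in\mathbb R$. There are scalar corrections $Q_n(x,e_n)=-x+v_n(x)$, smooth in $x$, such that*
$$Ev_n(x)=0,\qquad |v_n(x)|\le1,\qquad |v_n'(x)|\le L_n$$
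*for all $n$ and $x$, and $\mathbb P(x_n\to0)=0$.*

**Corollary.** *Let $\{e_n\}$ be stationary and satisfy (iii), and let $L_n>0$ be nondecreasing. Consider all algorithms (1) with a fixed initial value and centred, uniformly bounded, $L_n$-Lipschitz noise. They all obey their ODE if and only if $\{e_n\}$ is independent or $\gamma_nL_n\to0$.*

The independent case is the classical martingale result; see Benaïm (1999, Section 4). The rest is Theorems 1 and 2.

The next theorem shows that the mixing rate and the finite dimension are also needed.

**Theorem 3.** *Let $\bar\alpha(k)\in(0,1]$ be nonincreasing, and let $f(x)=-x$.*

*(a) If $\sum k^{1/a-2}\bar\alpha(k)=\infty$, there is a bounded, centred scalar noise, not depending on $x$ and not necessarily stationary, with $\alpha\le\bar\alpha$ and $\mathbb P(x_n\to0)=0$.*

*(b) In infinite-dimensional separable Hilbert space, for any $\bar\alpha$, there are a stationary sequence with $\alpha\le\bar\alpha$ and a correction $Q(x,e)$ such that $\mathbb P(x_n\to0)=0$ when $x_1=0$. The correction does not depend on $n$, is uniformly Lipschitz in $x$, and has bounded centred noise.*

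All proofs are in the appendix.

Condition (iii) is the condition of Berbee (1987) and Rio (1995) for the corresponding strong law for a *single* bounded sequence. Theorem 3(a) is the usual example for that law, included for completeness. The content of Theorem 1 is that this same rate suffices for rough noise in any finite dimension.

Two standard arguments fall short of this. One can replace $x_n$ by $x_{n-k}$ and treat it as independent of $e_n$, but this coupling needs absolute regularity. Indeed, Theorem 3(b) excludes any argument that ignores the dimension. One can instead take a union bound over the possible positions of the estimate, but the required mixing rate then depends on $m$.

We prove a law of large numbers that is uniform over all slowly moving paths (Lemma A.2). Its induction over scales follows the renormalization used for random walks in dynamic environments, as in Blondel, Hilário and Teixeira (2020), where a local decoupling bound with a large polynomial exponent is assumed. The new step is to carry spatial $L^q$ norms through the induction, for all weights at once. A Hilbert space covariance inequality, as in Dehling (1983), then replaces the union bound.

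The drift behind Theorem 2 is of the kind known as Stokes drift, or Lie bracket drift; see Kurzweil and Jarník (1987) and Jansons and Lythe (1998). What is new is that any dependence, of any order, can be converted into such a drift.

## 4. Applications

For the Robbins–Monro scheme with $a=1$, Theorem 1 permits mean Lipschitz constants $o(n)$, given (i) and $\sum\alpha(k)/k<\infty$. It also permits discontinuities. For stationary observations, the mean Hölder condition of Fort et al. (2016) implies (ii).

Growing Lipschitz constants arise naturally in the Kiefer–Wolfowitz procedure with common random numbers:
$$x_{n+1}=x_n-\gamma_n\sum_{l=1}^m\frac{J(x_n+c_nu_l,e_n)-J(x_n-c_nu_l,e_n)}{2c_n}\,u_l . \tag{4}$$
Here the $u_l$ are the unit vectors and $0<c_n\to0$. See L'Ecuyer and Yin (1998), and Rásonyi and Tikosi (2020) for dependent data.

Call $J$ *admissible* if $J(\cdot,e)$ is Lipschitz on each cube uniformly in $e$, and $P(x)=EJ(x,e_n)$ does not depend on $n$ and has a locally Lipschitz gradient. The difference quotients are then bounded on cubes, so with independent observations $c_n$ may decrease arbitrarily fast. With dependent observations it may not.

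**Theorem 4.** *(a) If $J$ is admissible, (iii) holds and $\gamma_n/c_n\to0$, then (4) obeys the ODE $\dot x=-\nabla P(x)$.*

*(b) If $c_n=O(\gamma_n)$, there are a stationary 1-dependent sequence, an admissible $J$ on $\mathbb R$ and an initial value with the following properties. The function $P$ is a quadratic with its unique minimum at $-1$, the estimates are bounded, and $\mathbb P(x_n>0\text{ for all }n)\ge1/2$.*

## 5. Conclusions

For the algorithms considered here, the regularity that dependence requires is fixed by the gain alone. The strength of the dependence enters only through (iii), which is already needed for additive noise.

Theorem 1 does not contain Ljung's theorem, which assumes no mixing and allows observations that depend on past estimates. We have not treated such observations, nor gains other than powers of $n+1$.

## Appendix

### Proof of Theorem 1

For a cube $K$ and $M>0$, let
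$$S_i(K,M)=\sup\frac1{T_i}\Big|\sum_{n\in I}v_n(y_n)\Big|.$$
The supremum is over all intervals $I\subset\mathcal T_i$ and all paths $y:\mathcal T_i\to K$ with $|y_{n+1}-y_n|\le M/T_i$.

**Lemma A.1.** *If (3) holds and $S_i(K,M)\to0$ with probability one for all $K$ and $M$, then (1) obeys its ODE.*

*Proof.* Fix a realization for which the hypotheses hold for all integer $r$ and $M$. Fix $K$ and put $G_n=F_n+\sup_K|f|$. By (3), there is $C_0$ with $\sum_{\mathcal T_i}G_n\le C_0T_i$ for large $i$.

Let $I\subset\mathcal T_i$ be an interval on which $x_n\in K$. Call $n\in I$ regular if the mean of $G$ is at most $M$ over every subinterval of $I$ containing $n$. By the Hardy–Littlewood maximal inequality, at most $2C_0T_i/M$ indices are irregular.

For regular $n$ and $l\in I$, (2) gives $|x_n-x_l|\le4M|n-l|/T_i$. Interpolate linearly between the regular indices, and extend by constants. This gives a path in $K$ with steps at most $4M/T_i$ that agrees with $x_n$ at all regular indices. Therefore
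$$\frac1{T_i}\Big|\sum_Iv_n(x_n)\Big|\le S_i(K,4M)+\frac{4C_0}{\sqrt M}+\frac2{T_i}\sum_{\mathcal T_i}F_n1\{F_n>\sqrt M\}.$$
Let $i\to\infty$ and then $M\to\infty$. Summation by parts shows that $\sum_I\gamma_nv_n(x_n)\to0$, uniformly over such intervals $I$.

The rest is the usual argument (Ljung (1975), Kushner and Clark (1978)). Let $D$ be a compact subset of the domain of attraction of $x^*$ that is visited infinitely often. Given $\varepsilon$, choose a closed ball of radius $\delta$ about $x^*$, inside that domain, from which solutions stay within $\varepsilon/2$ of $x^*$. Add this ball to $D$. Choose $t\ge1$ so that all solutions from $D$ are within $\delta/2$ of $x^*$ from time $t$ on. Let $K$ contain the unit neighbourhood of these solutions.

By (2), an ODE time $t+1$ spans a bounded number of windows. Gronwall's inequality then shows that, after a late visit to $D$, the estimates follow the solution to within $o(1)$ for ODE time $t+1$. In particular they stay in $K$, and they reach the $\delta$-ball. Repeating the argument, they keep returning to that ball, and remain within $\varepsilon$ of $x^*$ in between. ∎

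We need two covariance inequalities. For real variables measurable with respect to σ-algebras with mixing coefficient $\alpha$, it is classical that $|\mathrm{Cov}(\xi,\xi')|\le4\alpha\|\xi\|_\infty\|\xi'\|_\infty$. For complex variables the constant is 16. For finitely valued variables in a real Hilbert space,
$$|E\langle V,V'\rangle-\langle EV,EV'\rangle|\le8\alpha\,\sup\|V\|\,\sup\|V'\|. \tag{A.1}$$
To see this, consider the matrix $\mathbb P(V=v,V'=v')-\mathbb P(V=v)\mathbb P(V'=v')$. By the scalar inequality its bilinear form is at most $4\alpha$ on vectors of signs. Grothendieck's inequality, whose constant is less than 2, gives (A.1).

**Lemma A.2.** *Let $s\ge2$ be even. There are an integer $R\ge4$ and constants $q,C$, depending only on $m$ and $s$, with the following property.*

*Let $X_t(z)\in\{0,1\}$, for $t\ge1$ and $z\in\mathbb Z^m$, satisfy $\mathbb P(X_t(z)=1)\le p$, where $0<p\le1$. Let $\alpha_0\ge\alpha_1\ge\cdots$. Suppose that for every $t$, the mixing coefficient between the rows $X_l(\cdot)$ with $l\le t$ and those with $l>t+R^j$ is at most $\alpha_j$. Put*
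$$\Gamma_j=\max R^{-j}\sum_{t=1}^{R^j}X_t(z_t),\qquad b_j(r)=\sum_{i=0}^jR^{-r(j-i)/4}\alpha_i,$$
*where the maximum is over paths with $|z_1|\le R^j$ and $|z_{t+1}-z_t|\le1$. Then for all $j$ and $\lambda>0$,*
$$\mathbb P\Big(\Gamma_j>C\big(p^{1/q}+\textstyle\sum_i\alpha_i\big)+\lambda\Big)\le C\lambda^{-s}\big(R^{-sj/4}+b_j(s)\big). \tag{A.2}$$

*Proof.* Take $R$, depending only on $s$, large enough for Step 1 and such that $4\cdot8^sR^{1-s}\le R^{-s/4}$. Put $D=(4R+1)^m$, and choose $q\ge2s$ with $RD\le2^q$. Let
$$A=R^2D(R/4)^q,\qquad \eta=1/(6AD).$$
We may assume that $\sum\alpha_i$ is smaller than any given positive constant depending on $m$ and $s$. Otherwise (A.2) is trivial for large $C$, since $\Gamma_j\le1$.

A *block of level $j$* is an interval $(lR^j,(l+1)R^j]$. For $j\ge1$ it has $R$ children of level $j-1$.

*Step 1: scalar cascades.* A *cascade* assigns a variable $Z(I)\in[0,1]$ to a block and to each of its descendants, as follows. At level 0, $Z=0$. At level $i+1$, $Z(I)=1$ on an exceptional event, which is determined by the rows in $I$ and has probability at most $16A\alpha_i$. Off that event, $Z(I)$ is the mean of $Z$ over the children of $I$.

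At level $j$ we have
$$EZ(I)\le16A\sum\alpha_i,\qquad E|Z(I)-EZ(I)|^r\le Cb_j(r)\quad(r=2,s). \tag{A.3}$$
The first bound is immediate. For the second, let $\mu_j$ be the largest centred $r$-th moment at level $j$. Sum the centred variables over the odd and the even children separately, and expand the $r$-th powers. The expectation of each monomial differs from its value for independent variables by at most $4r\alpha_j$. The Marcinkiewicz–Zygmund inequality, together with the bound on the exceptional event, gives
$$\mu_{j+1}\le C_rR^{-r/2}\mu_j+C\alpha_j,$$
where $C_r$ depends only on $r$. For large $R$ the first coefficient is at most $R^{-r/4}$, and (A.3) follows.

We also need a sharper bound on the typical fluctuation. We claim that there are numbers $\varepsilon_j\ge0$, the same for all cascades, such that each $Z(I)$ of level $j$ has a deterministic centre $c\ge0$ with
$$\mathbb P(|Z(I)-c|>\varepsilon_j)\le\eta,\qquad\text{and}\qquad\sum\varepsilon_j\le C\sum\alpha_i. \tag{A.4}$$

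Fix $i\le j$, and let $\bar Z$ be the mean of $Z$ over the $N=R^{j-i}$ descendants of level $i$. At most $N$ blocks in $I$ have a higher level, so $\mathbb P(Z(I)\ne\bar Z)\le16AN\alpha_i$.

Let $S$ be the centred sum over the odd, or over the even, descendants of level $i$. Applying the covariance inequality repeatedly, as in Volkonskii and Rozanov (1959), and then (A.3), we find that its characteristic function satisfies
$$|1-\varphi_S(t)|\le16N\alpha_i+Ct^2Nb_i(2).$$
Now $\mathbb P(|S|>1/2)\le\frac14\int_{-4}^4|1-\varphi_S(t)|\,dt$, and $\alpha_i\le b_i(2)$. Hence
$$\mathbb P\big(|Z(I)-E\bar Z|>R^{i-j}\big)\le C_1R^{j-i}b_i(2),$$
where we take $C_1\ge16A$.

Let $i(j)$ be the least $i\in[0,j]$ for which the right side is at most $\eta$. It exists because $\sum\alpha_i$ is small. Take $c=E\bar Z$ for this $i$.

If $i(j)=0$, then $\bar Z=0$ and we take $\varepsilon_j=0$. If $i(j)=i>0$, we take $\varepsilon_j=R^{i-j}$, and minimality gives $\varepsilon_j<C_1Rb_{i-1}(2)/\eta$. The $\varepsilon_j$ that share a value of $i$ are distinct powers of $R$, so their sum is at most twice this bound. Since $\sum b_i(2)\le2\sum\alpha_i$, (A.4) follows.

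*Step 2: the induction hypothesis.* For a block $I$ and $x\in\mathbb Z^m$, let $\Gamma(I,x)$ be the largest fraction of ones along a path over $I$ that starts within distance $|I|$ of $x$. For a finitely supported probability $\nu$ on $\mathbb Z^m$, write $\|\cdot\|_\nu$ for the $L^q(\nu)$ norm. Define
$$h_j=(3^mp)^{s/q}R^{-sj/4},\qquad t_j=2\varepsilon_j+(h_j/\eta)^{1/s},$$
$$u_0=0,\qquad u_{j+1}=u_j+t_j+\varepsilon_j+\varepsilon_{j+1}.$$

For every block $I$ of level $j$ and every $\nu$, we construct a cascade with top variable $Z(I,\nu)$. It will depend on finitely many of the $X_t(z)$, and have a centre $c(I,\nu)\le u_j$. With $U(I,\nu)=Z(I,\nu)-c(I,\nu)+u_j$, it will satisfy
$$\mathbb P\big(\|(\Gamma(I,\cdot)-U(I,\nu))_+\|_\nu>\lambda\big)\le h_j\lambda^{-s}\quad\text{for all }\lambda>0. \tag{A.5}$$
By (A.4), $U(I,\nu)$ lies within $\varepsilon_j$ of $u_j$ except with probability $\eta$.

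At level 0 take $Z=c=0$. Since $E\|\Gamma(I,\cdot)\|_\nu^q\le3^mp$, (A.5) follows from the inequalities of Jensen and Markov.

*Step 3: from children to parent.* Let $I$ have children $I_1,\dots,I_R$ of length $\ell=R^j$. Let $\nu'$ be the law of $x+\ell z$, where $x$ has law $\nu$ and $z$ is independent and uniform on the $D$ points of $\{-2R,\dots,2R\}^m$. Put
$$U_i=U(I_i,\nu'),\qquad G_i=\|(\Gamma(I_i,\cdot)-U_i)_+\|_{\nu'},$$
$$W_i(x)=\max_z\big(\Gamma(I_i,x+\ell z)-U_i-t_j\big)_+ .$$
Then
$$\|W_i\|_\nu^q\le DG_i^q,\qquad \mathbb P(W_i(x)>0)\le3D\eta\quad\text{for every }x. \tag{A.6}$$
The first bound replaces the maximum by a sum. For the second, apply (A.4) and (A.5) with the point mass at $y=x+\ell z$. They give $\Gamma(I_i,y)\le u_j+\varepsilon_j+(h_j/\eta)^{1/s}$ except with probability $2\eta$. Also $U_i\ge u_j-\varepsilon_j$ except with probability $\eta$.

Let $\tilde U=R^{-1}\sum U_i+t_j$ and $G=\|(\Gamma(I,\cdot)-\tilde U)_+\|_\nu$. A path counted in $\Gamma(I,x)$ enters each child within distance $\ell$ of some point $x+\ell z$. Hence
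$$(\Gamma(I,x)-\tilde U)_+\le\frac1R\sum_iW_i(x)\le\frac2R\max_iW_i(x)+\max_{i'\ge i+2}\min\{W_i(x),W_{i'}(x)\}.$$
The second inequality holds because at most two of the $W_i(x)$ exceed the last term. Taking norms and using $RD\le2^q$,
$$G\le\frac4R\max_iG_i+\Big(\sum_{i'\ge i+2}\langle W_i^{q/2},W_{i'}^{q/2}\rangle\Big)^{1/q}, \tag{A.7}$$
with inner products in $L^2(\nu)$.

Fix $\lambda$, and put $\Lambda=R\lambda/8$ and $V_i=W_i^{q/2}1\{G_i\le\Lambda\}$. In $L^2(\nu)$ we have $\|V_i\|^2\le D\Lambda^q$. Integrating (A.5) and using $q\ge2s$ gives $E\|V_i\|^2\le2Dh_j\Lambda^{q-s}$. The Cauchy–Schwarz inequality at each $x$, with (A.6), gives $\|EV_i\|^2\le3D\eta\,E\|V_i\|^2$. So (A.1) yields, for $i'\ge i+2$,
$$E\langle V_i,V_{i'}\rangle\le D\Lambda^q\big(A^{-1}h_j\Lambda^{-s}+8\alpha_j\big).$$

By (A.7), $G>\lambda$ requires either that some $G_i>\Lambda$, or that $\sum_{i'\ge i+2}\langle V_i,V_{i'}\rangle>(\lambda/2)^q$. Markov's inequality and the choice of $A$ and $R$ give
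$$\mathbb P(G>\lambda)\le(R+1)h_j\Lambda^{-s}+8A\alpha_j\le\tfrac12h_{j+1}\lambda^{-s}+8A\alpha_j .$$
Let $\lambda^*$ be the value at which the last two terms are equal, with $\lambda^*=\infty$ if $\alpha_j=0$. Put $\mathcal E=\{G>\lambda^*\}$. Then
$$\mathbb P(\mathcal E)\le16A\alpha_j,\qquad \mathbb P(G1_{\mathcal E^c}>\lambda)\le h_{j+1}\lambda^{-s}\quad\text{for all }\lambda>0.$$

Define $Z(I,\nu)$ to be 1 on $\mathcal E$ and $R^{-1}\sum Z(I_i,\nu')$ elsewhere. This is a cascade, so it has a centre $c(I,\nu)$.

Since $(R+1)\eta+16A\alpha_j<1$, there is an outcome outside $\mathcal E$ at which the parent and all children satisfy the closeness bound in (A.4). Therefore
$$c(I,\nu)\le R^{-1}\sum_i c(I_i,\nu')+\varepsilon_j+\varepsilon_{j+1}.$$
It follows that $c(I,\nu)\le u_{j+1}$, that $U(I,\nu)\ge\tilde U$ off $\mathcal E$, and that $U(I,\nu)\ge1$ on $\mathcal E$. This proves (A.5) at level $j+1$.

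*Step 4: conclusion.* Take $I=(0,R^j]$ and let $\nu$ be the point mass at 0. Then
$$\Gamma_j\le u_j+Z(I,\nu)+(\Gamma_j-U(I,\nu))_+ .$$
By (A.4), $\sup u_j\le C(p^{1/q}+\sum\alpha_i)$. Now (A.2) follows from (A.3) and (A.5). ∎

**Lemma A.3.** *Under (i), (ii) and (iii), $S_i(K,M)\to0$ with probability one.*

*Proof.* Let $K=[-r,r]^m$ and $K'=[-r-1,r+1]^m$. We may assume $M\ge2r$. Put $\vartheta=1/a-1$, choose an even $s>4\vartheta$, and take $R,q,C$ from Lemma A.2. Since $\alpha$ is nonincreasing, (iii) gives
$$\sum_jR^{\vartheta j}\alpha(R^j)<\infty. \tag{A.8}$$

Fix $\varepsilon>0$ and an integer $k$, to be chosen. Cut $\mathcal T_i$ into consecutive segments of length $k$, numbered $t=1,\dots,\lfloor T_i/k\rfloor$, and a remainder. Let $\delta=Mk/T_i$. Put $X_t(z)=1$ if $\delta z\in K'$ and
$$\frac1k\Big|\sum_nv_n(\delta z)\Big|+\frac1k\sum_n\sup_{|y-\delta z|\le2\delta}|v_n(y)-v_n(\delta z)|>\varepsilon, \tag{A.9}$$
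where $n$ runs over segment $t$. Put $X_t(z)=0$ in all other cases.

By uniform integrability, truncation and the scalar covariance inequality, the first term of (A.9) has mean at most $\rho(k)+o(1)$ as $i\to\infty$. Here $0<\rho(k)\to0$ as $k\to\infty$, and the bound is uniform in $t$ and $z$.

The cube of radius $2\delta$ is covered by a grid of cubes of radius $\gamma_n$ with centres spaced $\gamma_n$ apart. Their number is bounded in terms of $M$, $k$ and $m$. By (ii), the second term of (A.9) therefore has mean $o(1)$.

Thus, for large $i$, Lemma A.2 applies with $p=2\rho(k)/\varepsilon$ and $\alpha_j=\alpha(kR^j)$. By (A.8) and dominated convergence, we can fix $k$ so that $p\le1$ and $C(p^{1/q}+\sum\alpha_j)\le\varepsilon/R$.

For window $i$, use the least $j$ with $R^j\ge T_i/k$. The number of windows with a given $j$ is $O(R^{\vartheta j})$. For $a=1$ this holds because $T_i=2^i$. For $a<1$ it follows from (2), by summing $\gamma_n$ over $n=O(R^{j/a})$. By (A.8) and $s/4>\vartheta$,
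$$\sum_jR^{\vartheta j}\big(R^{-sj/4}+b_j(s)\big)<\infty.$$
Apply (A.2) with $\lambda=\varepsilon/R$, and then the Borel–Cantelli lemma. With probability one, in all late windows, every lattice path allowed in Lemma A.2 meets at most $2\varepsilon T_i/k$ ones.

Let $y$ be a path in the definition of $S_i$. Let $z_t$ be the coordinatewise integer part of $y_n/\delta$ at the start of segment $t$, extended by a constant after the last segment. Then $|z_{t+1}-z_t|\le1$, and $|z_1|\le R^j$ for large $i$. Moreover $|y_n-\delta z_t|\le2\delta$ throughout segment $t$.

A segment with $X_t(z_t)=0$ thus contributes at most $\varepsilon k$ to $|\sum v_n(y_n)|$. The other segments, together with the two incomplete pieces at the ends of an interval, contain at most $3\varepsilon T_i$ indices for large $i$. Hence
$$S_i(K,M)\le\varepsilon+3\sqrt\varepsilon+\frac1{T_i}\sum_{\mathcal T_i}F_n1\{F_n>\varepsilon^{-1/2}\}.$$
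Let $i\to\infty$, then let $\varepsilon\to0$ along a sequence, and use (3). ∎

Lemmas A.1 and A.3 prove Theorem 1.

### Proof of Theorem 2

For $\psi$ uniform on $[0,2\pi]$, put $\beta(t)=E[\cos\psi\,\sin(t\cos\psi)]$. This is the Bessel function of order one. It is odd, and
$$Ee^{\mathrm i(\psi+t\cos\psi)}=\mathrm i\beta(t),\qquad \beta(t)\ge t/4\quad(0\le t\le1). \tag{A.10}$$

Some finite family of events $\{e_k\in A_k\}$, $k\in S$, is dependent. Choose it so that all proper subfamilies are independent. By stationarity we may assume $\min S=1$. Put $p=\max S\ge2$.

Let $g_k=1_{A_k}-\mathbb P(e_k\in A_k)$ for $k\in S$, and $g_k=0$ otherwise. For nonempty $S'\subset S$,
$$E\prod_{k\in S'}g_k(e_k)\ne0\quad\text{if and only if}\quad S'=S. \tag{A.11}$$

Choose $c\in(0,1]$ and an infinite set $\mathcal N$ such that $\gamma_NL_N\ge2c$ for $N\in\mathcal N$. Cycle $j$ consists of the times $jp+1,\dots,jp+p$. Call it active if it lies in $[N,2N]$ for some $N\in\mathcal N$. Put $\Lambda_j=c/\gamma_{jp+1}$. Throughout an active cycle, $\Lambda_j\le2c/\gamma_N\le L_n$.

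Set $v_n=0$ outside the active cycles. In an active cycle, writing $g_k$ for $g_k(e_{jp+k})$, set
$$v_{jp+k}(x)=\begin{cases}g_1\cos(\Lambda_jx+\theta_j),&k=1,\\ g_k,&1<k<p,\\ g_p\cos(\Lambda_jx+\theta_j+\phi),&k=p.\end{cases}$$
For any deterministic phases $\theta_j$ and $\phi$, this noise has the properties stated in the theorem.

For the moment, let the $\theta_j$ be independent, uniform on $[0,2\pi]$, and independent of $\{e_n\}$. The angle $\psi_j=\Lambda_jx_{jp+1}+\theta_j$ is uniform modulo $2\pi$, given the observations and the earlier phases. So the $\psi_j$ are also independent, uniform, and independent of $\{e_n\}$.

On the event $\{x_n\to0\}$, the sum of $v_n(x_n)$ over an active cycle $j$ is $\zeta_j+o(1)$, where
$$\zeta_j=d_j+g_p\cos(\psi_j+\phi+cd_j),\qquad d_j=g_1\cos\psi_j+\sum_{1<k<p}g_k .$$
Define $\zeta_j$ by this formula for all $j$. The sequence is stationary and strongly mixing, hence ergodic. By (A.10),
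$$E\zeta_j=\mathrm{Re}\Big\{\mathrm ie^{\mathrm i\phi}\,E\Big[\beta(cg_1)\,g_p\prod_{1<k<p}e^{\mathrm icg_k}\Big]\Big\}.$$

Each $g_k$ with $k\in S$ takes two values, which have opposite signs and differ by 1. So $\beta(cg_1)$ and $e^{\mathrm icg_k}$ are affine functions of $g_1$ and $g_k$, with nonzero slopes. By (A.11), the inner expectation is the product of these slopes times $E\prod_Sg_k$, and is not zero. Choose $\phi$ so that $E\zeta_j=\kappa>0$.

By the ergodic theorem, almost surely on $\{x_n\to0\}$,
$$\frac1N\sum_{n=N}^{2N}v_n(x_n)\to\frac\kappa p\qquad(N\to\infty,\ N\in\mathcal N).$$
But $v_n(x_n)=x_n+(x_{n+1}-x_n)/\gamma_n$, and $1/\gamma_n$ is increasing and at most $n+1$. Summation by parts shows that the same averages tend to zero when $x_n\to0$. Hence $\mathbb P(x_n\to0)=0$. By Fubini's theorem this remains true for almost every fixed choice of the phases $\theta_j$. ∎

### Proof of Theorem 3

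**(a)** Let $e_n=v_n=\xi_i$ for $n\in\mathcal T_i$. The $\xi_i$ are independent, equal to $\pm1$ with probability $\bar\alpha(T_i)/2$ each, and zero otherwise.

A past and a future at distance $k$ share at most one window, and its length exceeds $k$. So $\alpha(k)\le\bar\alpha(k)$. By (2),
$$\sum_i\bar\alpha(T_i)\ge\tfrac12\sum_n\gamma_n\bar\alpha(\lceil1/\gamma_n\rceil)=\infty.$$
Thus, with probability one, $|\sum_{\mathcal T_i}\gamma_nv_n|\ge1/2$ infinitely often. This is incompatible with $x_n\to0$.

**(b)** Choose integers $N_j$, $j\ge1$, with
$$2^j\,2^{2^j}/N_j\le2^{-j-2}\,\bar\alpha(2^j)^2.$$
Let $u_{j,i}$, $1\le i\le N_j$, be an orthonormal basis. For $n\in\mathbb Z$, take mutually independent indices $Y_{j,n}$, uniform on $\{1,\dots,N_j\}$, and fair signs $\epsilon_{j,n}$ and $\sigma_{j,n,i}$.

Put $s_{j,n,i}=1$ if $i=Y_{j,t}$ for some $t\in[n-2^j,n-1]$, and $s_{j,n,i}=\sigma_{j,n,i}$ otherwise. Its mean $\mu_j$ lies in $[0,1/4]$. Let $S_n$ be the diagonal operator with entries $s_{j,n,i}-\mu_j$. Put
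$$b_n=\sum_j2^{-j}\epsilon_{j,n}u_{j,Y_{j,n}},\qquad e_n=(S_n,b_n),\qquad Q(x,e_n)=-x+\frac{4S_nx}{\max(1,\|x\|)}+b_n .$$
The observations are stationary. The noise is centred, bounded by 6, and 5-Lipschitz.

*Non-convergence.* By the Borel–Cantelli lemma, for all large $j$ the index $Y_{j,1}$ does not recur at times $2,\dots,2^j+1$. The coordinate of $x_2$ along $u_{j,Y_{j,1}}$ has modulus $\gamma_12^{-j}$. At each of these times it is multiplied by at least $1-\gamma_n>0$, and by at least $1+2\gamma_n$ if $\|x_n\|\le1$.

Suppose $x_n\to0$. Since $\gamma_n\ge1/(n+1)$, this coordinate then has modulus at least $c\,2^{-j}4^j$ at time $2^j+2$, with $c>0$ independent of $j$. This is a contradiction.

*Mixing.* Let $B\in\sigma(e_n:n\ge k)$, and let $\mathcal G$ be generated by all the underlying variables up to time 0. It suffices to show that $\mathrm{Var}\,\mathbb P(B\mid\mathcal G)\le\bar\alpha(k)^2$.

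This conditional probability depends only on the $Y_{j,t}$ with $k-2^j\le t\le0$. By the Efron–Stein and Jensen inequalities, its variance is at most the sum, over these pairs $(j,t)$, of the expected variance of $\mathbb P(B\mid\text{all }Y)$ in the single variable $Y_{j,t}$.

Fix all the other $Y$. Let $\mathbb P_0$ be the law of the future signs when the forcing due to $Y_{j,t}$ is omitted. Setting $Y_{j,t}=i$ amounts to conditioning $\mathbb P_0$ on
$$E_i=\{s_{j,n,i}=1\text{ for }k\le n\le t+2^j\}.$$
Under $\mathbb P_0$ these events are independent, each of probability at least $2^{-2^j}$. The functions $1_{E_i}/\mathbb P_0(E_i)-1$ are therefore orthogonal, with squared norms at most $2^{2^j}$. Bessel's inequality gives
$$\sum_i\big(\mathbb P_0(B\mid E_i)-\mathbb P_0(B)\big)^2\le2^{2^j}.$$
Hence
$$\mathrm{Var}\,\mathbb P(B\mid\mathcal G)\le\sum_{j:\,2^j\ge k}2^j\,2^{2^j}/N_j\le\bar\alpha(k)^2.\qquad∎$$

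### Proof of Theorem 4

**(a)** On each cube the correction in (4) is bounded and has Lipschitz constant $O(1/c_n)$. Its mean tends uniformly to $-\nabla P$. So Theorem 1 applies.

**(b)** Let $c_n\le c\gamma_n$, and put $\tau_0=1/(8+8c)$ and $\mu=\tau_0/100$. Let $\Psi(x)=x^2e^{\mathrm i/x}$ on $(0,1]$, extended continuously by constants on both sides. It is 3-Lipschitz. Take independent uniform angles $\theta_n$, put $e_n=(\theta_{n-1},\theta_n)$, and let
$$J(x,e_n)=\tfrac\mu2(x+1)^2+\mathrm{Im}\big(\Psi(x)e^{\mathrm i\theta_n}\big)+\mathrm{Re}\big(\Psi(x)e^{\mathrm i\theta_{n-1}}\big).$$
This is admissible, with $P(x)=\frac\mu2(x+1)^2$.

Let $\Psi_n(x)$ be the mean of $\Psi'$ over $[x-c_n,x+c_n]$. Then (4) reads
$$x_{n+1}=x_n+\gamma_n\big(-\mu(x_n+1)+A_n+B_n\big),$$
where $A_n=-\mathrm{Im}(\Psi_n(x_n)e^{\mathrm i\theta_n})$ and $B_n=-\mathrm{Re}(\Psi_n(x_n)e^{\mathrm i\theta_{n-1}})$. Both are bounded by 3, so the estimates are bounded. Given $\mathcal F_n=\sigma(\theta_k:k<n)$, the variables $x_n$ and $B_n$ are known, and $A_n$ has mean zero.

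*A zone of upward drift.* Put $r_n=(\gamma_n/\tau_0)^{1/2}$, and say that $x_n$ is in the zone if $r_n/2\le x_n\le r_n$. In that case $\tau=\gamma_n/x_n^2$ lies in $[\tau_0,4\tau_0]$. The error terms below are uniform over the zone.

For $x$ of order $r_n$, the formula $\Psi'(x)=(2x-\mathrm i)e^{\mathrm i/x}$ gives
$$\Psi_n(x)=-\mathrm i\,\mathrm{sinc}(c_n/x^2)\,e^{\mathrm i/x}+o(1),\qquad \mathrm{sinc}\,t=\frac{\sin t}t.$$
Let $\rho=\mathrm{sinc}(c_n/x_n^2)$ and $\rho'=\mathrm{sinc}(c_{n+1}/x_n^2)$. Both lie in $[1/2,1]$. The angle $\psi=1/x_n+\theta_n$ is conditionally uniform, and
$$A_n=\rho\cos\psi+o(1),\qquad |B_n|\le1+o(1),$$
$$\frac1{x_{n+1}}=\frac1{x_n}-\tau(\rho\cos\psi+B_n-\mu)+o(1).$$
Consequently
$$B_{n+1}=-\rho'\sin\big(\psi-\tau\rho\cos\psi-\tau(B_n-\mu)\big)+o(1).$$
By (A.10),
$$E(B_{n+1}\mid\mathcal F_n)=\rho'\beta(\tau\rho)\cos\big(\tau(B_n-\mu)\big)+o(1)\ge\tau_0/32-o(1).$$

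Put $\tilde x_n=x_n+\gamma_nB_n$. Its increment is $\gamma_n(A_n-\mu(x_n+1))+\gamma_{n+1}B_{n+1}$. For $x_n$ in the zone and $n\ge n_0$, this is bounded by $7\gamma_n$ in modulus and has conditional mean at least $\mu\gamma_n$. Here $n_0$ does not depend on $x_1$.

It follows that, with $\kappa=\mu/49$ and fixed $n\ge n_0$, the process $\exp(-\kappa(\tilde x_k-\tilde x_{n+1})/\gamma_n)$, $k>n$, is a supermartingale when stopped at the first time outside the zone.

*The zone is unlikely to be crossed.* Suppose that $x_{n_0}>r_{n_0}$, and that $l>n_0$ is the first later time with $x_l<r_l/2$. Let $n<l$ be the last time with $x_n>r_n$. Then $x_{n+1}\ge r_n-7\gamma_n$, and $x_k$ is in the zone for $n<k<l$. For large $n_0$,
$$\tilde x_l-\tilde x_{n+1}\le-r_n/2+13\gamma_n\le-r_n/3.$$
By the maximal inequality for supermartingales, such a crossing has probability at most
$$\sum_{n\ge n_0}\exp\big(-\kappa r_n/(3\gamma_n)\big).$$
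Since $r_n/\gamma_n$ is of order $n^{a/2}$, we can choose $n_0$ so that this sum is at most $1/2$ and $r_{n_0}\le1$. Finally, choose $x_1$ so large that $x_n>1$ for all $n\le n_0$, whatever the observations. Then $x_n>0$ for all $n$ with probability at least $1/2$. ∎

## References

[1] Andrieu, C. and Vihola, M. (2014). Markovian stochastic approximation with expanding projections. *Bernoulli* 20, 545–585.

[2] Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68.

[3] Berbee, H. (1987). Convergence rates in the strong law for bounded mixing sequences. *Probab. Theory Related Fields* 74, 255–270.

[4] Blondel, O., Hilário, M. R. and Teixeira, A. (2020). Random walks on dynamical random environments with nonuniform mixing. *Ann. Probab.* 48. arXiv:1805.09750.

[5] Blum, J. (1954). Multidimensional stochastic approximation methods. *Ann. Math. Statist.* 25, 737–744.

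[6] Dehling, H. (1983). Limit theorems for sums of weakly dependent Banach space valued random variables. *Z. Wahrsch. Verw. Gebiete* 63, 393–432.

[7] Fort, G., Moulines, E., Schreck, A. and Vihola, M. (2016). Convergence of Markovian stochastic approximation with discontinuous dynamics. *SIAM J. Control Optim.* 54. arXiv:1403.6803.

[8] Jansons, K. M. and Lythe, G. D. (1998). Stochastic Stokes drift. *Phys. Rev. Lett.* 81, 3136–3139.

[9] Kurzweil, J. and Jarník, J. (1987). Limit processes in ordinary differential equations. *Z. Angew. Math. Phys.* 38, 241–256.

[10] Kushner, H. J. and Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Springer.

[11] Kushner, H. J. and Yin, G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer.

[12] L'Ecuyer, P. and Yin, G. (1998). Budget-dependent convergence rate of stochastic approximation. *SIAM J. Optim.* 8, 217–247.

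[13] Liu, S., Chen, S. and Zhang, S. (2025). The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *J. Mach. Learn. Res.* 26. arXiv:2401.07844.

[14] Ljung, L. (1975). On the convergence of certain recursive algorithms. Report 7505(C), Department of Automatic Control, Lund Institute of Technology.

[15] Rásonyi, M. and Tikosi, K. (2020). Convergence of the Kiefer–Wolfowitz algorithm in the presence of discontinuities. arXiv:2007.14069.

[16] Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws. *Ann. Probab.* 23, 918–937.

[17] Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions I. *Theory Probab. Appl.* 4, 178–197.
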